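# When Laplace Goes Uphill: Divergence and Sharp Lower Bounds for Proximal Point Iterations with Nonelliptical Convex Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace's method replaces the minimizer in an infimal convolution of $f$ and $g$ by a posterior mean at temperature $\delta$. We study the iteration of this map, for a finite, convex, coercive kernel $g$ on $\mathbb R^d$, $d\ge2$. It converges for every coercive convex $f$ if and only if $g$ is elliptical, that is, a function of a quadratic form. For every other kernel and every $\delta$, there is a quantile lasso objective whose values along the iteration tend to infinity from every starting point. When $g$ is the $q$th power of a norm, $q>1$, the optimal exponent of $\delta$ in the long-run error is $1-1/q$ for non-Euclidean norms, whereas Euclidean norms give error $O(\delta)$. For even nonelliptical kernels and $d\ge3$, the iterates can circle forever on a smooth, strongly convex objective.

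## 1 Introduction

The proximal point algorithm minimizes $f$ by repeatedly moving from $x$ to a minimizer of $f(y)+g(x-y)$. The kernel $g$ is usually quadratic, but its shape matters little for convergence. On a coercive convex problem, any coercive convex kernel with zero gradient at the origin drives the criterion to its minimum.

Tibshirani, Wu Fung, Heaton and Osher (2025) approximate this minimizer, for general $g$, by a self-normalized Laplace integral, and prove consistency as the temperature $\delta$ tends to zero. They give a sampler for general $g$, noting that $g=\|\cdot\|_1$ is tractable, and they run the resulting proximal point method with the quadratic kernel. Their theory concerns a single step.

This paper determines how far such a guarantee extends to the iteration. For an elliptical kernel, the errors of successive steps do not accumulate, and the iterates converge to a point within $(2d+1)\delta$ of optimal. For every other convex kernel, the errors can all point the same way and carry the iterates uphill forever. For powers of non-Euclidean norms, adding up the one-step errors already gives the best possible exponent of $\delta$.

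**Outline.** The rest of this section fixes notation and reviews earlier work. Section 2 describes the mechanism, and Section 3 states the main results. Section 4 treats sampling. Section 5 gives examples and a modified iteration that avoids the problem. Proofs are in the appendix.

### 1.1 Kernels and objectives

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $s_\pm=\max\{\pm s,0\}$. An *objective* is a convex function $f:\mathbb R^d\to\mathbb R$ that is coercive, meaning that it tends to infinity at infinity. We write $f^\star=\min f$. A *kernel* is a coercive convex function $g:\mathbb R^d\to[0,\infty)$ with $g(0)=0$.

A kernel is *elliptical* if $g(z)=\gamma(|Az|)$ for some function $\gamma$ and invertible matrix $A$. A power of a norm is elliptical exactly when the norm is Euclidean, that is, induced by an inner product.

The infimal convolution is $(f\#g)(x)=\min_y\{f(y)+g(x-y)\}$. The exact proximal point iteration never increases $f$. If $y^\star$ minimizes $f$, it also satisfies
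$$f(x_{k+1})-f^\star\le(1-t)(f(x_k)-f^\star)+g(t(x_k-y^\star)),\qquad 0\le t\le1.$$
Hence $f(x_k)\to f^\star$ whenever $g$ is differentiable at the origin.

### 1.2 The Laplace iteration

For $\delta>0$, the Laplace approximation to the minimizer, and the iteration it generates, are
$$T(x)=y_x^\delta=\frac{\int y\,e^{-(f(y)+g(x-y))/\delta}\,dy}{\int e^{-(f(y)+g(x-y))/\delta}\,dy},\qquad x_k=T(x_{k-1}).\tag{1}$$
Each step is accurate whatever the kernel. The next bound is an inequality of Fradelizi (1997), whose short proof is recalled in Appendix A.1.

**Lemma 1.** *For every objective, kernel and $x$,*
$$f(T(x))+g(x-T(x))\le(f\#g)(x)+d\delta\le f(x)+d\delta.$$

### 1.3 Related work

**The quadratic kernel.** For quadratic $g$, the map (1) was studied by Darbon and Langlois (2021) and Osher, Heaton and Wu Fung (2023). Sharp one-step error bounds appear in Morales et al. (2026) and Contador et al. (2026), and the latter also treats cocoercivity and inexact proximal iterations. Di et al. (2026) analyze splitting methods built on this map, and Naldi et al. (2026) analyze the proximal point method at fixed temperature. All of these works use Gaussian weights.

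**Mean shift.** Iteration (1) is the mean shift algorithm for the density proportional to $e^{-f/\delta}$, with window $e^{-g/\delta}$. For radial windows, mean shift ascends a smoothing of the density by a "shadow" kernel (Cheng, 1995; Comaniciu and Meer, 2002). Yamasaki and Tanaka (2024) give convergence results in that setting. The convergence part of Theorem 1 is this ascent argument combined with log-concavity. Our main contribution is the converse and the lower bounds that follow it. We know of no earlier divergence result for an even log-concave window and a log-concave density.

**Linear regressions.** Elliptical laws are characterized by the linearity of their regressions on one-dimensional projections (Eaton, 1986). This property is what makes least squares recover the direction of a single-index model (Li and Duan, 1989). We turn its failure into a bias that persists along the iteration.

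## 2 Drift along a valley

### 2.1 Exponential tilting

Let $Z$ have density proportional to $e^{-g(-z)/\delta}$, and let $\Sigma$ be its covariance. Since $g$ grows at least linearly, $|Z|$ has a finite exponential moment. Formula (1) becomes
$$T(x)-x=\frac{\mathbb E[Ze^{-f(x+Z)/\delta}]}{\mathbb E[e^{-f(x+Z)/\delta}]}.\tag{2}$$
The iteration commutes with linear changes of variables. Dividing $f$ and $g$ by $\delta$ reduces any fixed temperature to $\delta=1$, which we assume for the rest of this section.

If $\mathbb EZ\ne0$, the iterates drift even when $f$ is constant. The interesting case is $\mathbb EZ=0$, which includes all even kernels.

### 2.2 Nonlinear regression

We use Eaton's characterization in the following form. Appendix A.2 proves both lemmas of this section.

**Lemma 2.** *If $\mathbb EZ=0$ and $g$ is not elliptical, then there are a unit vector $a$ and a vector $e$ such that $e^\top\Sigma a=0$, but $\mathbb E[e^\top Z\mid a^\top Z]$ is not almost surely zero.*

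For example, take $g=\|\cdot\|_1$ on $\mathbb R^2$. The variables $Z_1-2Z_2$ and $2Z_1+Z_2$ are uncorrelated, yet $\mathbb E[(Z_1-2Z_2)(2Z_1+Z_2)^3]=72$. So $a=(2,1)/\sqrt5$ works.

### 2.3 Balance and drift

Fix a unit vector $a$ and $m\ge1$, and put $S=a^\top Z$. Consider the valley $y\mapsto F(a^\top y)$, where
$$F(s)=\alpha s_+^m+\beta s_-^m,\qquad\alpha,\beta>0.\tag{3}$$
For this function, the step (2) at a point with $a^\top x=s$ is
$$D(s)=\frac{\mathbb E[Ze^{-F(s+S)}]}{\mathbb E[e^{-F(s+S)}]}.$$
The coordinate $a^\top x_k$ settles where the two walls balance. If the walls push in nonparallel directions, a net push remains along the valley floor.

**Lemma 3.** *Assume that $\mathbb EZ=0$ and that, for some $s_0$, the vectors*
$$v_+=\mathbb E[Z(s_0+S)_+^m],\qquad v_-=-\mathbb E[Z(s_0+S)_-^m]$$
*are linearly independent. Then there are arbitrarily small $\alpha,\beta>0$ with the following properties.*

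*(i) The vector $b=D(s_0)$ is nonzero and orthogonal to $a$.*

*(ii) If $D$ is bounded on $I\subseteq\mathbb R$, then for all large $M$ the Lipschitz function*
$$\Phi(x)=b^\top x-M\,F(a^\top x-s_0)^{1/m}\tag{4}$$
*satisfies $\Phi(x+D(a^\top x))\ge\Phi(x)+|b|^2/2$ whenever $a^\top x\in I$.*

The gain in (ii) survives a small perturbation of the objective. In particular, the floor can be given a gentle upward slope, and the iterates will climb it.

## 3 Asymptotic theory

### 3.1 Elliptical kernels

We begin with the positive case, proved in Appendix A.3.

**Theorem 1.** *Let $g$ be an elliptical kernel, $f$ an objective and $\delta>0$. Then $T$ has a unique fixed point $x^\delta$, the iteration (1) converges to it from every $x_0$, and*
$$f(x^\delta)-f^\star\le(2d+1)\delta.$$

The bound depends on neither $f$ nor the profile of $g$, and its order is optimal. To see this, take $f(y)=\sum_i\{\alpha(y_i)_++\alpha^2(y_i)_-\}$ and let $\alpha\to\infty$. The bound forces $x^\delta\to0$. After rescaling $y$ by $\alpha$ in (1), dominated convergence gives $\alpha x_i^\delta\to\delta$, so $f(x^\delta)\to d\delta$.

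### 3.2 Nonelliptical kernels

Every other kernel fails. The proof is in Appendix A.4.

**Theorem 2.** *Let $g$ be a kernel that is not elliptical, and let $\delta>0$. There are a unit vector $a$ and constants $\alpha,\beta,\epsilon,c>0$ such that, for*
$$f(y)=\alpha(a^\top y)_++\beta(a^\top y)_-+\epsilon\|y\|_1,\tag{5}$$
*the iteration (1) satisfies*
$$f(x_k)\ge ck-C\quad\text{for all }k,$$
*from every $x_0$, with $C$ depending on $x_0$.*

*If $g$ is a non-Euclidean norm, a single objective (5) works at all temperatures. In fact, if step $k$ uses temperature $\delta_k$, with $\delta_1\ge\delta_2\ge\cdots>0$, then $f(x_k)\ge c\sum_{j\le k}\delta_j-C$, with $C$ depending on $x_0$ and $\delta_1$.*

The objective (5) is a quantile loss with one observation, plus a lasso penalty. Its unique minimizer is the origin, and the iterates escape even when they start there. The map $T$ has no fixed point at all.

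**Corollary 1.** *For a kernel $g$ and $\delta>0$, the following are equivalent:*

1. *$g$ is elliptical;*
2. *for every objective, every orbit of (1) converges;*
3. *for every objective, some orbit of (1) is bounded.*

### 3.3 Accuracy at low temperature

For $g=\|\cdot\|^q$ with $q>1$, a fixed objective is eventually minimized to any desired accuracy once $\delta$ is small enough. The next theorem gives the exact exponent.

Say that $f$ has *growth order* $r$ if, for some minimizer $y^\star$ and constant $C$,
$$|y-y^\star|\le C(f(y)-f^\star)^{1/r}\quad\text{whenever }0<f(y)-f^\star\le1.$$
Every objective has growth order $\infty$, and strongly convex ones have growth order $2$.

**Theorem 3.** *Let $g=\|\cdot\|^q$ for a norm $\|\cdot\|$, let $1<q<r\le\infty$, and put*
$$\kappa=\frac{1-1/q}{1-1/r}<1.$$

*(a) For each objective of growth order $r$ there are $C,\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $x_0$,*
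$$\limsup_{k\to\infty}\,\big(f(x_k)-f^\star\big)\le C\delta^\kappa.$$

*(b) If the norm is not Euclidean and $r<\infty$, there is an objective of growth order $r$,*
$$f(y)=\alpha(a^\top y)_+^q+\beta(a^\top y)_-^q+|y|^r,$$
*and there are $c,\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $x_0$,*
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\big(f(x_k)-f^\star\big)\ge c\delta^\kappa.$$

The proof is in Appendix A.5. The objective in (b) does not depend on $\delta$. Taking $r$ large shows that, for a non-Euclidean norm, $1-1/q$ is the largest exponent valid for all objectives. For a squared non-Euclidean norm it is $1/2$. For $q<2$, even strong convexity gives only $2-2/q$. With a Euclidean norm, Theorem 1 gives exponent $1$ in all these cases.

### 3.4 Smooth and strongly convex objectives

Varying the shape of the valley along its floor lets us steer the drift. As a result, smoothness and strong convexity leave room for very general dynamics.

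**Theorem 4.** *Let $g$ be an even, nonelliptical kernel, let $\delta,R>0$, and let $1\le n\le d-1$. Given $\Theta\in C^\infty(\mathbb R^n)$, put $V(\xi)=(\xi_2,\dots,\xi_n,\Theta(\xi))$. There are a linear map $\Pi:\mathbb R^d\to\mathbb R^n$ and a constant $C$ with the following property.*

*For each small $\epsilon>0$, there are a $C^\infty$ strongly convex objective with bounded Hessian, and an open set $U$ with $\Pi U=\mathbb R^n$, such that whenever $x\in U$ and $\xi=\epsilon\Pi x$ satisfies $|\xi|\le R$,*
$$T(x)\in U\quad\text{and}\quad\big|\epsilon\Pi T(x)-\xi-\epsilon^2V(\xi)\big|\le C\epsilon^3.$$

In words, (1) can act as an Euler scheme for any smooth autonomous scalar differential equation of order at most $d-1$, on any bounded part of its phase space. The proof is in Appendix A.6.

## 4 Monte Carlo sampling

In practice, each step draws fresh independent copies $Z_1,\dots,Z_N$ of $Z$ and sets
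$$x_k=x_{k-1}+\frac{\sum_{i=1}^NZ_i\,e^{-f(x_{k-1}+Z_i)/\delta}}{\sum_{i=1}^Ne^{-f(x_{k-1}+Z_i)/\delta}}.\tag{6}$$
Divergence persists with a fixed, sufficiently large sample size. The proof is at the end of Appendix A.4.

**Theorem 5.** *In the setting of Theorem 2, the objective (5) can be chosen so that, for some $N_0$, all $N\ge N_0$ and all $x_0$, the iteration (6) satisfies $\liminf_k f(x_k)/k>0$ almost surely.*

## 5 Applications and examples

### 5.1 Separable kernels

Lemma 1 gives $f(x_k)\le f(x_0)+kd\delta$. For $\ell_q$ kernels, this has the right order in $k$, $d$ and $\delta$ simultaneously.

**Corollary 2.** *Let $g=\|\cdot\|_q^q$, with $1\le q<\infty$ and $q\ne2$. There is $c_q>0$ such that, for every $d\ge2$ and $\delta>0$, some piecewise linear objective satisfies $\liminf_kf(x_k)/k\ge c_q\,d\delta$ from every $x_0$.*

*Proof.* Let $f_0$ be the objective of Theorem 2 for $d=2$ and $\delta=1$. At temperature $\delta$, the objective $\delta f_0(\delta^{-1/q}\,\cdot)$ has the same orbits, scaled by $\delta^{1/q}$. Sum copies of it over $\lfloor d/2\rfloor$ disjoint pairs of coordinates, adding $|y_d|$ if $d$ is odd. The iteration acts on each pair separately. ∎

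### 5.2 Endless circling

Applying Theorem 4 to an oscillator gives the next result, proved in Appendix A.6.

**Corollary 3.** *Let $d\ge3$, let $g$ be an even, nonelliptical kernel, and let $\delta>0$. There is a $C^\infty$ strongly convex objective with bounded Hessian for which the iterates (1) are bounded but do not converge, for a nonempty open set of starting points.*

### 5.3 A repair

The trouble comes from pairing a nonelliptical kernel with the posterior mean, which is the Bayes estimate under squared loss. One can use the Bayes estimate under the loss $g$ instead. Let $\mathbb E_x$ denote expectation when $Y$ has density proportional to $e^{-(f(y)+g(x-y))/\delta}$, and take
$$x_k\in\operatorname*{argmin}_{x}\ \mathbb E_{x_{k-1}}[g(x-Y)].\tag{7}$$
This is the modal EM iteration of Li, Ray and Lindsay (2007), applied to a continuous mixture. For $g=\|\cdot\|_1$, it takes coordinatewise posterior medians.

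**Proposition 1.** *Let $g$ be a kernel of at most polynomial growth. For every objective, $\delta>0$ and $x_0$, the iterates (7) are bounded, and $\limsup_kf(y^\delta_{x_k})\le f^\star+d\delta$.*

The posterior mean is thus safe as an output, provided it is not fed back into the iteration. The proof is in Appendix A.7.

## 6 Discussion

The Laplace approximation of a single infimal convolution is accurate for every convex kernel. Iterating it is reliable on all coercive convex problems only for elliptical ones. This does not contradict Tibshirani et al. (2025), whose proximal point experiments use the quadratic kernel. It marks how far that method extends to the general kernels of their theory.

We leave two questions open. One is whether Theorem 5 holds for each $N\ge2$, with an objective depending on $N$. The other is whether Corollary 3 has a counterpart in the plane. Bregman kernels, which in general are not functions of $x-y$, are outside the scope of this paper.

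## A Proofs

We take $\delta=1$ unless stated otherwise, and we use two classical results.

- **Prékopa (1973).** Marginals and convolutions of integrable log-concave functions are log-concave.
- **Dubuc (1977).** Suppose $p_0,p_{1/2},p_1\ge0$ have the same finite positive integral, and $p_{1/2}(\frac{y+y'}2)^2\ge p_0(y)p_1(y')$ for all $y,y'$. Then, for some vector $v$, $p_0(y)=p_{1/2}(y+v/2)=p_1(y+v)$ almost everywhere.

### A.1 Proof of Lemma 1, and a variant

Let $\varphi=f+g(x-\cdot)$, translated so that its minimum is $\varphi(0)=0$. Let $Y$ have density proportional to $e^{-\varphi}$. For $0<t<1$, convexity gives
$$\int e^{-\varphi}=t^d\int e^{-\varphi(ty)}\,dy\ge t^d\int e^{-t\varphi}.$$
By Jensen's inequality, $(1-t)\,\mathbb E\varphi(Y)\le d\log(1/t)$. Letting $t\to1$ gives $\varphi(\mathbb EY)\le\mathbb E\varphi(Y)\le d$. ∎

We also need a variant. Let $G$ be finite, convex and minimized at the origin, and let $\bar x$ maximize $J=e^{-G}*e^{-f}$. If $Y$ has density proportional to $e^{-G(\bar x-y)-f(y)}$, then for $0<t<1$,
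$$\mathbb E\Big[f(Y)-f^\star+\frac{G(\bar x-Y)-G(t(\bar x-Y))}{1-t}\Big]\le\frac{d\log(1/t)}{1-t},\tag{8}$$
and the fraction inside the expectation is nonnegative. Indeed, normalize so that $f(0)=f^\star=0$. Then
$$J(\bar x)\ge J(t\bar x)\ge t^d\int e^{-G(t(\bar x-y))-tf(y)}\,dy.$$
Divide by $J(\bar x)$ and apply Jensen's inequality.

### A.2 Proofs of Lemmas 2 and 3

**Lemma 2.** Suppose no such pair exists, and let $\psi(a)=\mathbb Ee^{ia^\top Z}$. Whenever $a\ne0$ and $e^\top\Sigma a=0$, we have
$$e^\top\nabla\psi(a)=i\,\mathbb E[e^\top Z\,e^{ia^\top Z}]=0.$$
So $\psi$ is constant on each ellipsoid $\{a^\top\Sigma a=\text{const}\}$, which is connected because $d\ge2$. Thus $\Sigma^{-1/2}Z$ is rotation invariant. Its density is continuous and therefore radial, so $g$ is elliptical. ∎

**Lemma 3, step 1: balancing the walls.** Put $(\alpha,\beta)=\lambda(\tau,1-\tau)$. Since $|e^{-u}-1+u|\le u^2/2$ for $u\ge0$,
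$$\mathbb E[Ze^{-F(s_0+S)}]=\lambda\big((1-\tau)v_--\tau v_+\big)+O(\lambda^2),$$
uniformly in $\tau\in[0,1]$. By linear independence, for small $\lambda$ this vector is nonzero for all $\tau$.

Both $a^\top v_+$ and $a^\top v_-$ are positive, being covariances of $S$ with nonconstant nondecreasing functions of $S$. So for small $\lambda$, the component of the vector along $a$ is positive at $\tau=0$ and negative at $\tau=1$. It vanishes at some $\tau\in(0,1)$, which proves (i).

**Step 2: motion across the valley.** The density $p$ of $S$ is positive and log-concave. The number $a^\top D(s)$ is the mean of the density proportional to $p(z)e^{-F(s+z)}$. For $s'>s$, the likelihood ratio $e^{F(s+z)-F(s'+z)}$ is nonincreasing and nonconstant in $z$. Hence $a^\top D(s)$ is strictly decreasing.

Similarly, $s+a^\top D(s)$ is the mean of the density proportional to $p(u-s)e^{-F(u)}$. The ratio $p(u-s')/p(u-s)$ is nondecreasing in $u$, so $s+a^\top D(s)$ is nondecreasing in $s$. These two facts show that $s+a^\top D(s)$ lies between $s$ and $s_0$.

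**Step 3: the gain in $\Phi$.** The function $F^{1/m}$ is linear on each half-line, with slopes of size at least $c_0=\min\{\alpha,\beta\}^{1/m}$. By step 2, with $s=a^\top x$,
$$\Phi(x+D(s))-\Phi(x)\ge b^\top D(s)+Mc_0|a^\top D(s)|.$$
Since $D$ is continuous, the first term is at least $|b|^2/2$ on a neighborhood of $s_0$. On the rest of $I$ it is bounded, while $|a^\top D|$ is bounded away from zero by strict monotonicity. Taking $M$ large proves (ii). ∎

### A.3 Proof of Theorem 1

After a linear change of variables, $g(z)=\gamma(|z|)$, with $\gamma$ convex and nondecreasing and $\gamma(0)=0$. Define the shadow kernel and its potential by
$$h(z)=\int_{|z|}^\infty ue^{-\gamma(u)}\,du,\qquad G(z)=\Gamma(|z|)=-\log h(z).$$
Put $J=h*e^{-f}$ and $K=e^{-g}*e^{-f}$.

**Step 1: the shadow kernel.** For $\rho>0$,
$$\frac1{\Gamma'(\rho)}=\int_0^\infty\Big(1+\frac u\rho\Big)e^{-(\gamma(\rho+u)-\gamma(\rho))}\,du.$$
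This is positive and strictly decreasing in $\rho$. So $G$ is strictly convex, and $J$ is log-concave. Inserting $\gamma(\rho+u)-\gamma(\rho)\ge u\gamma(\rho)/\rho$ also gives
$$\rho\,\Gamma'(\rho)\ge\frac{\gamma(\rho)^2}{1+\gamma(\rho)}\ge\gamma(\rho)-1.\tag{9}$$

**Step 2: ascent.** Since $\nabla h(z)=-ze^{-g(z)}$, we have $\nabla J(x)=K(x)(T(x)-x)$. So the fixed points of $T$ are exactly the maximizers of $J$.

As $\gamma$ is nondecreasing, $h$ is a convex function of $|z|^2$, which gives
$$h(z')\ge h(z)+\tfrac12e^{-g(z)}(|z|^2-|z'|^2).$$
Take $z=x-y$ and $z'=T(x)-y$, and integrate against $e^{-f(y)}$:
$$J(T(x))\ge J(x)+\tfrac12K(x)|T(x)-x|^2.$$
The function $J$ is positive and vanishes at infinity. Thus each orbit stays in a compact set, on which $K$ is bounded below. It follows that $T(x_k)-x_k\to0$, and every cluster point maximizes $J$.

**Step 3: uniqueness.** Let $w_0,w_1$ maximize $J$. Their midpoint $w_{1/2}$ does too. Apply Dubuc's theorem to the continuous functions $p_i(y)=h(w_i-y)e^{-f(y)}$, to get
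$$p_0(y)=p_{1/2}(y+v/2)=p_1(y+v)\quad\text{for all }y.$$
The midpoint convexity inequalities for $G$ and $f$ at these points must then both be equalities. Strict convexity of $G$ gives $v=w_1-w_0$. Now $p_0(y)=p_1(y+v)$ says that $f(y+v)=f(y)$, so $v=0$ by coercivity. The maximizer $x^\delta$ is therefore unique, and every orbit converges to it.

**Step 4: accuracy.** Let $t\to1$ in (8). Fatou's lemma and (9) give
$$(f\#g)(x^\delta)\le\mathbb E[f(Y)+g(x^\delta-Y)]\le f^\star+d+1.$$
At a fixed point, Lemma 1 reads $f(x^\delta)\le(f\#g)(x^\delta)+d$. ∎

### A.4 Proofs of Theorems 2 and 5

**Step 1: stability of a step.** Choose $L>0$ with $\mathbb Ee^{5L|Z|}<\infty$. For an $L$-Lipschitz function $f$, the step (2) equals $\mathbb E[Z\omega]/\mathbb E\omega$, where
$$\omega=e^{f(x)-f(x+Z)}\in[e^{-L|Z|},e^{L|Z|}].$$
For two such functions, $|\omega_1-\omega_2|\le\operatorname{Lip}(f_1-f_2)|Z|e^{L|Z|}$. So, uniformly in $x$, their steps are bounded and differ by at most $C\operatorname{Lip}(f_1-f_2)$.

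**Step 2: a function that always increases.** We find an $L$-Lipschitz objective (5), a vector $b\ne0$, and a Lipschitz function $\Phi$ with $\Phi(x)\le b^\top x$, such that
$$\Phi(T(x))\ge\Phi(x)+|b|^2/4\quad\text{for all }x.\tag{10}$$

If $\mathbb EZ\ne0$, take $b=\mathbb EZ$ and $\Phi(x)=b^\top x$. For small $\alpha,\beta,\epsilon$, comparison with the zero function in step 1 gives (10).

If $\mathbb EZ=0$, take $a,e$ from Lemma 2 and let $m=1$. The function $s\mapsto\mathbb E[e^\top Z\,(s+S)_+]$ has as its distributional second derivative the signed measure $A\mapsto\mathbb E[e^\top Z;\,-S\in A]$, which is nonzero. So we can choose $s_0$ with $e^\top v_+\ne0$. On the other hand, $v_++v_-=\Sigma a$ is nonzero and orthogonal to $e$. Hence $v_+$ and $v_-$ are linearly independent.

Apply Lemma 3 with $\alpha,\beta\le L/2$. By step 1, $D$ is bounded, so we may take $I=\mathbb R$. Adding $\epsilon\|\cdot\|_1$ changes each step by at most $C\epsilon\sqrt d$. Since $\Phi$ is Lipschitz, (10) holds for small $\epsilon$.

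**Step 3: divergence.** By (10),
$$|b||x_k|\ge\Phi(x_k)\ge\Phi(x_0)+k|b|^2/4.$$
As $f(x)\ge\epsilon|x|$, the first assertion of Theorem 2 follows.

If $g$ is a norm, then $\mathbb EZ=0$, and $f$ and $g$ are both positively homogeneous. The map at temperature $\delta$ is therefore $x\mapsto\delta T(x/\delta)$. By (10), it increases
$$\Phi_\delta(x)=\delta\,\Phi(x/\delta)=b^\top x-MF(a^\top x-\delta s_0)$$
by at least $\delta|b|^2/4$. Moreover $|\Phi_\delta-\Phi_{\delta'}|\le C|\delta-\delta'|$, so the changes of temperature cost at most $C\delta_1$ in total. Summing over the steps proves the second assertion. ∎

**Step 4: sampling.** Fix $x$ and put $\Delta=T(x)-x$. The sampled step differs from $\Delta$ by $\bar A/\bar\omega$, where
$$\bar A=\frac1N\sum_i\omega_i(Z_i-\Delta),\qquad\bar\omega=\frac1N\sum_i\omega_i,\qquad\omega_i=e^{f(x)-f(x+Z_i)}.$$
The summands of $\bar A$ are independent and centered, with fourth moments bounded uniformly in $x$. So $\mathbb E|\bar A|^4\le C/N^2$. By Jensen's inequality, $\mathbb E\bar\omega^{-4}\le\mathbb Ee^{4L|Z|}$. Cauchy–Schwarz then gives $\mathbb E|\bar A/\bar\omega|^2\le C'/N$.

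The strong law for martingale differences with bounded variances now shows that, almost surely,
$$\limsup_n\frac1n\sum_{k\le n}|x_k-T(x_{k-1})|\le\sqrt{C'/N}.$$
By (10), $\liminf_n\Phi(x_n)/n\ge|b|^2/4-\operatorname{Lip}(\Phi)\sqrt{C'/N}$. This is positive for large $N$, which proves Theorem 5. ∎

### A.5 Proof of Theorem 3

**Step 1: the upper bound.** In this step $\delta$ is general. Write $E=f(x)-f^\star$ and $\bar E=\min\{E,1\}$. We claim that, for some $c_1>0$,
$$f(T(x))-f^\star\le E-c_1\bar E^{1/\kappa}+d\delta.\tag{11}$$
If $E=0$, this is Lemma 1. Otherwise, the growth condition and convexity give $|x-y^\star|\le CE\,\bar E^{1/r-1}$. Test the infimal convolution at $y=x-t(x-y^\star)$, with $t=c\bar E^{1/\kappa}/E\le c\le1$. Since $q(1/\kappa+1/r-1)=1/\kappa$,
$$(f\#g)(x)-f^\star\le E-(c-C'c^q)\bar E^{1/\kappa}.$$
Taking $c$ small and applying Lemma 1 proves (11).

Now let $2d\delta\le c_1$. The gap falls by at least $d\delta$ whenever it exceeds $(2d\delta/c_1)^\kappa$, and it never rises by more than $d\delta$. So it is eventually at most $(2d\delta/c_1)^\kappa+d\delta$, which proves (a).

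**Step 2: a homogeneous valley with drift.** Let $Z$ correspond to temperature $1$. The dual norm $\|\cdot\|_*$ is differentiable at almost every $a$. At such a point, $\|\cdot\|$ has the unique minimizer $z_a=\nabla\log\|a\|_*$ on the half-space $\{a^\top z\ge1\}$.

If $z_a$ is parallel to $\Sigma a$, then $z_a=\Sigma a/(a^\top\Sigma a)$. Were this true for almost every $a$, the locally Lipschitz function $\log\|a\|_*-\frac12\log(a^\top\Sigma a)$ would be constant on $\mathbb R^d\setminus\{0\}$, and the norm would be Euclidean. So we can fix a unit vector $a$ for which $z_a$ exists and is not parallel to $\Sigma a$.

Take $m=q$ and $s_0=-t$ in Lemma 3, and let $t\to\infty$. Since $\mathbb EZ=0$, dominated convergence gives
$$\frac{v_-}{qt^{q-1}}=\mathbb E\Big[Z\,\frac{t^q-(t-S)_+^q}{qt^{q-1}}\Big]\to\Sigma a.$$
After rescaling $z$ by $t$, the vector $v_+$ is a positive multiple of the mean of the density proportional to $(a^\top z-1)_+^q\,e^{-t^q\|z\|^q}$. This mean tends to $z_a$. Indeed, the weight $(a^\top z-1)_+^q$ has polynomial growth and positive integral on every neighborhood of $z_a$, while on the rest of the half-space $\|z\|^q$ exceeds its minimum by a fixed amount.

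Thus $v_+$ and $v_-$ are linearly independent for large $t$. Fix such an $s_0$, and take $F$ and $b$ from Lemma 3.

**Step 3: rescaling.** Let $f(y)=F(a^\top y)+|y|^r$. Divide lengths by $\delta^{1/q}$ and values by $\delta$. Since $F$ and $g$ are $q$-homogeneous, the iteration becomes the one at temperature $1$, with the same kernel and with objective
$$\tilde f(y)=F(a^\top y)+P(y),\qquad P(y)=\eta^{-1}|\eta y|^r,\qquad\eta=\delta^{1-\kappa}.$$
We work in these units from now on. Steps 4 and 5 find $M,\epsilon,c_2>0$ such that the function (4) satisfies
$$\Phi(T(x))\ge\Phi(x)+c_2\quad\text{whenever }\eta\le\epsilon\text{ and }|\eta x|\le\epsilon.\tag{12}$$
Write $s=a^\top x$, $s'=a^\top T(x)$ and $\Delta=T(x)-x$. We take $\epsilon\le1$, so that $|\nabla P(x)|\le r$. All constants below are independent of $\eta$ and $x$.

**Step 4: far from the floor.** Test the infimal convolution at $y=x-\theta sa$, with $0<\theta<1$. This does not increase $P$. It lowers the $F$ term by at least $\theta F(s)$, at a kernel cost of $\theta^q|s|^q\|a\|^q$. Since $q>1$, a small fixed $\theta$ gives
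$$(\tilde f\#g)(x)\le\tilde f(x)-2c_3|s|^q$$
for some $c_3>0$. By convexity, $P(x)-P(T(x))\le r|\Delta|\le\frac12\|\Delta\|^q+C$. So Lemma 1 gives, for $|s|\ge R$ with $R$ large,
$$F(s')+\tfrac12\|\Delta\|^q\le F(s)-c_3|s|^q.$$

As $F(s)$ is comparable to $|s|^q$, this implies $|\Delta|\le C|s|$ and $F(s')^{1/q}\le F(s)^{1/q}-2c_4|s|$ for some $c_4>0$. The function $F^{1/q}$ is Lipschitz, so after enlarging $R$,
$$F(s'-s_0)^{1/q}\le F(s-s_0)^{1/q}-c_4|s|.$$
Therefore $\Phi(T(x))-\Phi(x)\ge(Mc_4-C|b|)|s|\ge1$ for all large $M$. Note that $R$ does not depend on $M$.

**Step 5: near the floor.** Fix $M$ large enough for step 4 and for Lemma 3(ii) with $I=[-R,R]$. We have
$$\Delta=\frac{\mathbb E[Ze^{-F(s+S)}\omega]}{\mathbb E[e^{-F(s+S)}\omega]},\qquad\omega=e^{P(x)-P(x+Z)}.$$
By convexity $\omega\le e^{r|Z|}$, and this bound has all moments because $q>1$. Also
$$|\log\omega|\le r\epsilon^{r-1}(1+|Z|)^{r-1}|Z|.$$
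By dominated convergence, $\Delta-D(s)\to0$ as $\epsilon\to0$, uniformly over $|s|\le R$, $\eta\le\epsilon$ and $|\eta x|\le\epsilon$. For small $\epsilon$, the gain in $\Phi$ is then at least $|b|^2/4$. This proves (12).

**Step 6: averaging.** Summing Lemma 1 along the orbit gives
$$\sum_{k<n}\|x_{k+1}-x_k\|^q\le\tilde f(x_0)+nd.$$
Let $B_n$ count the indices $k<n$ with $|\eta x_k|>\epsilon$. At these indices we use the Lipschitz bound on $\Phi$ and Hölder's inequality, and at the others we use (12):
$$\Phi(x_n)-\Phi(x_0)\ge c_2(n-B_n)-CB_n^{1-1/q}\big(\tilde f(x_0)+nd\big)^{1/q}.$$
For small $\delta$, the orbit is bounded by part (a). So every limit point $\pi$ of $B_n/n$ satisfies $c_2(1-\pi)\le Cd^{1/q}\pi^{1-1/q}$. This forces $\pi\ge\pi_0$, for some $\pi_0>0$ independent of $\delta$ and $x_0$.

At each counted index, the original objective is at least $\delta\epsilon^r/\eta=\epsilon^r\delta^\kappa$. Since $f^\star=0$, part (b) holds with $c=\pi_0\epsilon^r$. ∎

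### A.6 Proofs of Theorem 4 and Corollary 3

**Step 1: a bump that pushes along the floor.** Change variables so that $\Sigma=I$, and take $a,e$ from Lemma 2. There is $\zeta\in C_c^\infty(\mathbb R)$ with
$$\mathbb E[S\zeta(S)]=0\quad\text{and}\quad\mathbb E[e^\top Z\,\zeta(S)]\ne0.$$
Otherwise the second functional of $\zeta$ would be a multiple of the first, giving $\mathbb E[e^\top Z\mid S]=cS$. Then $c=0$ because $e^\top\Sigma a=0$, contradicting Lemma 2.

Rescale $\zeta$ and choose orthonormal coordinates $y=(s,u,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^{d-1-n}$, with $s=a^\top y$, so that
$$\mathbb E[Z\zeta(S)]=-(0,e_n,0).$$
Here $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.

**Step 2: the target equation.** Let $Q$ be the positive definite tridiagonal $n\times n$ matrix with $2$ on the diagonal and $-1$ beside it. Let $B$ have rows $e_1^\top(-Q)^{j-1}$, for $j=1,\dots,n$. It is lower triangular with unit diagonal, so $Be_n=e_n$.

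Choose $\theta\in C_c^\infty(\mathbb R^n)$ equal to $\Theta(Bv)-e_1^\top(-Q)^nv$ on $\{|Bv|\le R\}$. On that set,
$$B\big(-Qv+\theta(v)e_n\big)=V(Bv).\tag{13}$$
Define $\Pi(s,u,w)=Bu$.

**Step 3: the objective.** Put $C_0=\|\theta\|_\infty\|\zeta'\|_\infty\mathbb E|Z|$ and $M=1+C_0+\|\theta\|_\infty\|\zeta''\|_\infty$. Let $f=\epsilon\phi$, where
$$\phi(s,u,w)=\frac M2s^2+\frac12|w|^2+\frac\epsilon2u^\top Qu+\theta(\epsilon u)\zeta(s).$$
The Hessian of $\phi$ is bounded, uniformly in $\epsilon\le1$. Its quadratic form in the direction $(\dot s,\dot u,\dot w)$ is at least
$$\dot s^2+|\dot w|^2+(c\epsilon-C\epsilon^2)|\dot u|^2-C\epsilon|\dot s||\dot u|.$$
So $f$ is strongly convex for small $\epsilon$.

**Step 4: one iteration.** Let $x=(s,u,w)$ and $v=\epsilon u$, with $|s|,|w|\le1$ and $|Bv|\le R$. Then $\nabla\phi(x)$ is bounded, so
$$-C|z|\le\phi(x+z)-\phi(x)\le C(|z|+|z|^2).$$
Expanding the exponential in (2), with the remainder controlled by the exponential moment of $|Z|$, gives
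$$T(x)-x=-\epsilon\,\mathbb E[Z\phi(x+Z)]+O(\epsilon^2).$$

Since $Z$ is symmetric with identity covariance, the quadratic part of $\phi$ contributes exactly its gradient to this expectation. The last term of $\phi$ contributes $-\theta(v)(0,e_n,0)$, up to an error of norm at most $C_0|s|+O(\epsilon)$. Hence, for some $C_1>0$,
$$\Big|T(x)-x+\epsilon\big(Ms,\ Qv-\theta(v)e_n,\ w\big)\Big|\le C_0\epsilon|s|+C_1\epsilon^2.\tag{14}$$

Let $U=\{|s|<C_1\epsilon,\ |w|<(C_0+1)C_1\epsilon\}$, and write $T(x)=(s',u',w')$. For $x\in U$ with $|Bv|\le R$, and $\epsilon$ small, (14) gives
$$|s'|\le(1-\epsilon)|s|+C_1\epsilon^2,\qquad|w'|\le(1-\epsilon)|w|+(C_0+1)C_1\epsilon^2.$$
So $T(x)\in U$. Applying $\epsilon B$ to the middle component of (14), and using (13), proves Theorem 4. ∎

**Step 5: an oscillator.** For Corollary 3, take $n=2$, $R=2$ and $\Theta(\xi)=-\xi_1-\rho\,\xi_2$, where $\rho=|\xi|^2-1$. Put
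$$\Lambda=\rho\,e^{\xi_1\xi_2},\qquad\Omega=|\xi|^2+\rho\,\xi_1\xi_2.$$
Direct calculation gives
$$\nabla\Lambda^\top V=-\Omega\Lambda,\qquad\xi_1V_2-\xi_2V_1=-\Omega,$$
and $1/2\le\Omega\le2$ where $|\rho|\le1/4$.

Let $\mathcal A=\{|\rho|<1/4,\ |\Lambda|<1/10\}$. On $\mathcal A$ we have $|\rho|\le e^{5/8}/10<1/5$. For small $\epsilon$, a step $\xi\mapsto\xi'$ of Theorem 4 from $\mathcal A$ therefore keeps $|\rho|<1/4$. It also satisfies
$$|\Lambda(\xi')|\le(1-\epsilon^2/2)|\Lambda(\xi)|+O(\epsilon^3)<1/10.$$
So the bounded, nonempty open set $\{x\in U:\epsilon\Pi x\in\mathcal A\}$ is invariant. Within it, each step changes the polar angle of $\xi$ by $-\epsilon^2\Omega/|\xi|^2+O(\epsilon^3)$, which is bounded away from zero. No orbit in this set converges. ∎

### A.7 Proof of Proposition 1

Let $K=e^{-g}*e^{-f}$ and $\ell(x',x)=\mathbb E_x[g(x'-Y)]$. Since $g$ has polynomial growth and $e^{-f}$ decays exponentially, $\ell$ and $T$ are continuous. Also $\ell$ is coercive in $x'$, so (7) is well defined. By Jensen's inequality and (7), for every $x'$,
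$$\log\frac{K(x_{k+1})}{K(x_k)}\ge\ell(x_k,x_k)-\ell(x_{k+1},x_k)\ge\ell(x_k,x_k)-\ell(x',x_k).$$
Taking $x'=x_k$ shows that $K(x_k)$ is nondecreasing. As $K$ is bounded and vanishes at infinity, the orbit is bounded and the left side tends to zero. Hence each cluster point $\bar x$ minimizes $\ell(\cdot,\bar x)$.

The convex function $g$ is differentiable almost everywhere, and its local Lipschitz constants grow polynomially. By dominated convergence, $\ell(\cdot,\bar x)$ and $-\log K$ are both differentiable at $\bar x$, with the same gradient $\mathbb E_{\bar x}[\nabla g(\bar x-Y)]$. This gradient is zero, so $\bar x$ maximizes the log-concave function $K$.

Now (8), with $G=g$ and $t\to1$, gives
$$f(T(\bar x))\le\mathbb E_{\bar x}f(Y)\le f^\star+d.$$
This holds at every cluster point, and $f\circ T$ is continuous, which completes the proof. ∎
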